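\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{A Maximum Principle for the Distributed Estimation of a Leader in Mobile Robot Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Xu, Yan, Yang, Gadsden, and Biglarbegian for a distributed estimator of a leader robot's posture and velocities. The leader has bounded velocities and accelerations, and its information reaches every follower through a fixed graph. If the sign gains are at least the acceleration bounds, a condition that the original proof also needs, all estimation errors decay exponentially. For smaller gains they remain bounded. The proof examines the largest weighted error at the time of its peak. This one argument replaces four Lyapunov functions, their eigenvalue estimates, and a cascade of input-to-state stability arguments, and it applies unchanged to directed graphs. Finally, an example shows that the gain condition cannot be weakened if convergence is to hold for every admissible leader.
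\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, Formation control, Mobile robot, Maximum principle, Variable structure.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{obile} robots often travel in a formation that is specified relative to a leader. In a large team only a few followers observe the leader, and the others must reconstruct its motion from what their neighbors report. The convergence of this reconstruction is the starting point for the analysis of any controller that uses it.

Several estimators serve this purpose. Cao, Ren, and Meng \cite{CRM} developed finite-time sliding mode estimators, and Cao and Ren \cite{CR} applied variable structure laws to coordinated tracking. Estimators for nonholonomic formations appear in \cite{Miao,Moorthy}. Xu et al.\ \cite{Xu} avoided the exchange of derivatives by feeding a variable structure velocity estimator into a posture estimator. Their convergence result, \cite[Theorem 1]{Xu}, is the subject of this paper.

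The usual analysis of such a cascade is quadratic. In \cite{Xu}, the graph matrix $H$ is symmetric and positive definite, four Lyapunov functions are built from $H^{-1}$, and input-to-state stability (ISS) carries convergence from the velocities to the heading and then to the position. Yan and Fang \cite{YF} treated a related adaptive observer with a quadratic function, Barbalat's lemma, and ISS. Both proofs need spectral information about $H$ and proceed one stage at a time. A second approach follows the largest and smallest states. Wei et al.\ \cite{Wei} used it for discontinuous consensus laws on directed graphs. However, their system has no external input, and their proof relies on generalized gradients and a nonsmooth invariance principle. The obstacle is that a follower with the largest error may agree with all its neighbors and so receive no correction.

Here the errors are weighted so that the largest one always receives a correction proportional to its size. The ingredients are classical. Weighted maximum norms are standard for positive and monotone systems \cite{Rantzer,FBJ}, and weights that are geometric in a graph distance occur in dynamic programming \cite{Tseng}. Rescaling the stages of a triangular system is a familiar device, and the use of an exponential factor before taking a maximum comes from parabolic equations \cite{PW}. The contributions are the following.

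1. These ingredients are combined into one argument that proves \cite[Theorem 1]{Xu}, under the leader and gain conditions needed in its original proof, for all five estimated quantities at once. It uses a one-line graph inequality and elementary calculus. No eigenvalue, ISS theorem, comparison lemma, or invariance principle is required.

2. The same argument covers every fixed directed graph in which the leader reaches all followers. When the sign gains are too small, it gives an ultimate error bound proportional to their deficit.

3. The gain condition, which the statement of \cite[Theorem 1]{Xu} omits, is shown to be necessary for convergence under every admissible leader.

Section II gives the assumptions and the graph inequality. Section III recalls the estimator and proves the theorem. Section IV examines the gain condition, and Section V concludes.

\section{Preliminaries and Problem Statement}
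\subsection{Algebraic Graph Theory}
Label the followers $1,\dots,n$ and the leader $0$. Follower $i$ receives information from a fixed set $N_i\subseteq\{0,\dots,n\}\setminus\{i\}$. For $u\in\mathbb{R}^n$, put $u_0=0$ and
\begin{equation}
(Hu)_i=\sum_{j\in N_i}(u_i-u_j),\qquad i=1,\dots,n.
\end{equation}
This is the matrix $H=L+\mathrm{diag}(a)$ of \cite{Xu}.

\smallskip
\noindent{\bf Assumption 1.}
For each follower $i$ there is a chain $i=i_0,i_1,\dots,i_d=0$ with $i_{l+1}\in N_{i_l}$ for $0\le l<d$.

\smallskip
In particular, this holds under the assumption of \cite{Xu} that the follower graph is undirected and connected and that some follower observes the leader.

\smallskip
\noindent{\bf Lemma 1.}
Under Assumption 1, there are $p_1,\dots,p_n\in[1,2]$ such that, with $\delta=(n+1)^{-n}$,
\begin{equation}
(Hp)_i\ge\delta p_i,\qquad i=1,\dots,n.\label{eq:p}
\end{equation}

\noindent\textit{Proof.}
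Let $d_i\in\{1,\dots,n\}$ be the length of a shortest chain for follower $i$, and let $d_0=0$. Put $q=1/(n+1)$ and $p_i=2(1-q^{d_i})$, so that $p_0=0$ and $p_1,\dots,p_n\in[1,2]$. The set $N_i$ has at most $n$ elements, and one of them has $d_j=d_i-1$. Hence
\[
(Hp)_i\ge2\bigl(q^{d_i-1}-nq^{d_i}\bigr)=2q^{d_i}\ge\delta p_i.\tag*{$\blacksquare$}
\]

\subsection{Problem Formulation}
The leader moves according to
\begin{equation}
\dot x_r=\upsilon_r\cos\theta_r,\quad
\dot y_r=\upsilon_r\sin\theta_r,\quad
\dot\theta_r=\omega_r,\label{eq:leader}
\end{equation}
where the heading is treated as a real number. The next assumption is also made in \cite{Xu}.

\smallskip
\noindent{\bf Assumption 2.}
The velocities $\upsilon_r$ and $\omega_r$ are bounded and Lipschitz, with $|\dot\upsilon_r|\le\gamma_1$ and $|\dot\omega_r|\le\gamma_2$ almost everywhere. We write $\bar\upsilon=\sup_t|\upsilon_r(t)|$.

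\smallskip
Call each symbol $c\in\{\upsilon,\omega,\theta,x,y\}$ a \emph{channel}. Follower $i$ keeps an estimate $c_{ir}$ of the leader's value $c_r$, and we set $c_{0r}=c_r$. The estimation errors and the neighborhood errors are
\begin{equation}
z_i^c=c_{ir}-c_r,\quad
s_i^c=\sum_{j\in N_i}(c_{ir}-c_{jr})=(Hz^c)_i.
\end{equation}
Let $\|z\|$ and $\|s\|$ denote their largest absolute values over all followers and channels. Then $\|s\|\le2n\|z\|$.

The objective is to prove that $z=0$ is stable and that the errors of \cite[Theorem 1]{Xu}, namely
\begin{equation}
e_{ir}=[z_i^x,z_i^y,z_i^\theta]^T,\quad
e_{i\upsilon}=s_i^\upsilon,\quad
e_{i\omega}=s_i^\omega,\label{eq:errors}
\end{equation}
tend to zero from every initial state.

\section{Estimation Protocol and Analysis}
We first recall the estimator and then analyze its five channels together.

\subsection{Distributed Estimator Design}
The posture estimator of \cite{Xu} is
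\begin{equation}
\begin{aligned}
\dot x_{ir}&=\upsilon_{ir}\cos\theta_{ir}-k_{xi}s_i^x,\\
\dot y_{ir}&=\upsilon_{ir}\sin\theta_{ir}-k_{yi}s_i^y,\\
\dot\theta_{ir}&=\omega_{ir}-k_{\theta i}s_i^\theta,
\end{aligned}\label{eq:posture}
\end{equation}
and its velocity estimator is
\begin{equation}
\begin{aligned}
\dot\upsilon_{ir}&=-k_{a1i}\sgn(s_i^\upsilon)-k_{b1i}s_i^\upsilon,\\
\dot\omega_{ir}&=-k_{a2i}\sgn(s_i^\omega)-k_{b2i}s_i^\omega.
\end{aligned}\label{eq:velocity}
\end{equation}
All gains are positive and may differ among followers. Denote the smallest linear gain and the deficit of the sign gains by
\begin{align*}
k&=\min_i\min\{k_{xi},k_{yi},k_{\theta i},k_{b1i},k_{b2i}\},\\
\eta&=\max_i\max\{0,\ \gamma_1-k_{a1i},\ \gamma_2-k_{a2i}\}.
\end{align*}

\noindent{\bf Remark 1.}
A \emph{solution} is a locally absolutely continuous function that satisfies \eqref{eq:posture} and \eqref{eq:velocity} almost everywhere, where $\sgn(0)$ may take any value in $[-1,1]$. This includes all Filippov solutions. The right side is upper semicontinuous with nonempty compact convex values, so a solution exists from every initial state and can be continued while it stays bounded \cite[Ch.~2, \S7]{Filippov}. The bound below holds on any interval of existence, and therefore every solution extends to $[0,\infty)$. Uniqueness is not needed.

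\subsection{Stability Analysis}
\noindent{\bf Theorem 1.}
Let Assumptions 1 and 2 hold. There are constants $C,\lambda>0$, depending only on $n$, $k$, and $\bar\upsilon$, such that every solution of \eqref{eq:posture} and \eqref{eq:velocity} satisfies
\begin{equation}
\|z(t)\|\le C\max\bigl\{e^{-\lambda t}\|z(0)\|,\ \eta\bigr\},\quad t\ge0.\label{eq:main}
\end{equation}
In particular, if
\begin{equation}
k_{a1i}\ge\gamma_1\quad\text{and}\quad k_{a2i}\ge\gamma_2\quad\text{for all }i,\label{eq:gain}
\end{equation}
then $z=0$ is globally exponentially stable, and $e_{ir}$, $e_{i\upsilon}$, and $e_{i\omega}$ tend to zero exponentially.

\smallskip
\noindent\textit{Proof.}
Let $\sigma\in\{-1,1\}$. At almost every time at which $\sigma s_i^c>0$, equations \eqref{eq:leader}, \eqref{eq:posture}, and \eqref{eq:velocity} give
\begin{equation}
\sigma\dot z_i^c+k\sigma s_i^c\le
\begin{cases}
\eta,&c=\upsilon,\omega,\\
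|z_i^\omega|,&c=\theta,\\
|z_i^\upsilon|+\bar\upsilon|z_i^\theta|,&c=x,y.
\end{cases}\label{eq:drift}
\end{equation}
The first case uses $\sgn(s_i^c)=\sigma$. The last uses
\[
\upsilon_{ir}\cos\theta_{ir}-\dot x_r
=z_i^\upsilon\cos\theta_{ir}+\upsilon_r(\cos\theta_{ir}-\cos\theta_r)
\]
and the corresponding identity for the sine.

Take $p$ and $\delta$ from Lemma 1, put $\lambda=k\delta/3$, and define
\begin{gather}
w_\upsilon=w_\omega=1,\quad w_\theta=\frac1\lambda,\quad
w_x=w_y=\frac{1+\bar\upsilon w_\theta}{\lambda},\label{eq:w}\\
V(t)=\max_{1\le i\le n}\,\max_c\frac{|z_i^c(t)|}{w_cp_i}.
\end{gather}
With these weights, the right side of \eqref{eq:drift} is at most $\lambda w_cp_iV$ in all three cases, provided that $V\ge\eta/\lambda$. We claim that
\begin{equation}
V(t)\le\max\bigl\{e^{-\lambda t}V(0),\ \eta/\lambda\bigr\}.\label{eq:claim}
\end{equation}

Suppose that \eqref{eq:claim} fails at a time $T$, and let $\tau$ maximize the continuous function $e^{\lambda t}V(t)$ on $[0,T]$. Then $\tau>0$ and $V(\tau)\ge V(T)>\eta/\lambda$. Choose $i$, $c$, and $\sigma$ such that
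\[
m:=\sigma z_i^c(\tau)=w_cp_iV(\tau)>0.
\]
Every node $j$, including the leader, has $\sigma z_j^c(\tau)\le w_cp_jV(\tau)$. Thus \eqref{eq:p} yields
\begin{equation}
\sigma s_i^c(\tau)\ge w_cV(\tau)(Hp)_i\ge\delta m>0.\label{eq:peak}
\end{equation}
By continuity, $\sigma s_i^c>0$ and $V>\eta/\lambda$ near $\tau$. Almost everywhere on that neighborhood, \eqref{eq:drift} gives
\[
\frac{d}{dt}\bigl(e^{\lambda t}\sigma z_i^c\bigr)
\le e^{\lambda t}\bigl(\lambda\sigma z_i^c-k\sigma s_i^c+\lambda w_cp_iV\bigr).
\]
The bracket on the right is continuous, and its value at $\tau$ is at most
\begin{equation}
\lambda m-k\delta m+\lambda m=-\lambda m<0.\label{eq:count}
\end{equation}
Hence $e^{\lambda t}\sigma z_i^c(t)$ is strictly larger just before $\tau$ than at $\tau$. Dividing by $w_cp_i$ gives $e^{\lambda t}V(t)>e^{\lambda\tau}V(\tau)$ at those times, contrary to the choice of $\tau$. This proves \eqref{eq:claim}.

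Since $(\min_cw_c)V\le\|z\|\le2(\max_cw_c)V$, the bound \eqref{eq:main} follows. Condition \eqref{eq:gain} means that $\eta=0$, and $\|s\|\le2n\|z\|$ then gives the remaining assertions.\hfill$\blacksquare$

\smallskip
\noindent{\bf Remark 2.}
The statement of \cite[Theorem 1]{Xu} lists only the graph assumption. Its proof also invokes Assumption 2, and it takes the coefficients of the two sign terms to be at least $\gamma_1$ and greater than $\gamma_2\sqrt n$, respectively. (The names $k_a$ and $k_b$ are interchanged between the estimator and the proof there.) These requirements imply \eqref{eq:gain}, and Proposition 1 below shows that \eqref{eq:gain} cannot be removed. That proof also asserts boundedness for smaller gains, which is the case $\eta>0$ of \eqref{eq:main}.

\smallskip
\noindent{\bf Remark 3.}
The derivation of \eqref{eq:peak} works at any time with $V>0$ and gives $\|s\|\ge\delta(\min_cw_c)V$. Consequently $\|s\|$ and $\|z\|$ are equivalent norms. Theorem 1 therefore also holds in the neighborhood coordinates used in \cite{Xu}, and the errors \eqref{eq:errors} all tend to zero if and only if $z$ does.

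\smallskip
\noindent{\bf Remark 4.}
The constant in Lemma 1 was chosen for brevity, but the method also gives the spectral rates of a quadratic analysis. Suppose that the follower graph is undirected and connected. Then $(n+1)I-H$ is nonnegative and irreducible, so by the Perron--Frobenius theorem $H$ has a positive eigenvector for its smallest eigenvalue $\lambda_{\min}(H)$. Pairing this vector with \eqref{eq:p} shows that $\lambda_{\min}(H)>0$. Scale it to have entries at least $1$ and use it as $p$, with $\delta=\lambda_{\min}(H)$. Given $0<\lambda<k\delta$, choose $0<\mu<k\delta-\lambda$ and replace $\lambda$ by $\mu$ in \eqref{eq:w} and in the threshold $\eta/\lambda$. Then \eqref{eq:count} becomes $(\lambda-k\delta+\mu)m<0$. Thus \eqref{eq:main} holds for every positive $\lambda<k\lambda_{\min}(H)$, with $C$ now depending also on $H$ and $\lambda$.

\smallskip
\noindent{\bf Remark 5.}
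The tracking controllers of \cite{Xu} are analyzed there separately from its theorem, and that analysis is not revisited here. The estimator enters it through the correction terms $k_{xi}s_i^x$, $k_{yi}s_i^y$, and $k_{\theta i}s_i^\theta$. Under \eqref{eq:gain}, Theorem 1 shows that these terms tend to zero and are integrable on $[0,\infty)$.

\section{Analytical Examples}
The first example shows that \eqref{eq:gain} is the exact threshold.

\smallskip
\noindent{\bf Proposition 1.}
Let Assumption 1 hold and let \eqref{eq:gain} fail. The leader with
\[
\upsilon_r(t)=2+\sin(\gamma_1t),\qquad\omega_r(t)=\sin(\gamma_2t)
\]
satisfies Assumption 2, and there is no solution for which all the errors \eqref{eq:errors} tend to zero.

\smallskip
\noindent\textit{Proof.}
Suppose that $k_{a1i}<\gamma_1$ for some $i$; the angular case is the same. Choose $h>0$ so small that $\sin(\gamma_1h)>k_{a1i}h$, and put $t_l=2\pi l/\gamma_1$. Between $t_l$ and $t_l+h$, the velocity $\upsilon_r$ increases by $\sin(\gamma_1h)$. If all the errors \eqref{eq:errors} tend to zero, then by \eqref{eq:velocity} the estimate $\upsilon_{ir}$ increases by at most $k_{a1i}h+o(1)$ over that interval as $l\to\infty$. Hence $z_i^\upsilon$ does not tend to zero, which contradicts Remark 3.\hfill$\blacksquare$

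\smallskip
The second example is the leader simulated in \cite{Xu}, for which $x_r=t$ and $y_r=3+0.4\sin t$. With $D=1+0.16\cos^2t$, its velocities are $\upsilon_r=\sqrt D$ and $\omega_r=-0.4\sin t/D$. Since $D\ge1$ and $|\dot D|\le0.16$,
\[
|\dot\upsilon_r|\le0.08,\qquad|\dot\omega_r|\le0.4+0.4\cdot0.16=0.464.
\]
By Theorem 1, the gains $k_{a1i}\ge0.08$ and $k_{a2i}\ge0.464$ give exponential convergence for any positive linear gains, any number of followers, and any graph satisfying Assumption 1.

\section{Conclusion}
The convergence theorem of \cite{Xu} has been derived from a single maximum argument. The follower weights ensure that the largest error receives a proportional correction, and the channel weights ensure that this correction exceeds the forcing from earlier stages. For a fixed graph in which the leader reaches every follower, the estimator converges for all leaders satisfying Assumption 2 exactly when its sign gains are at least the acceleration bounds.

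Switching graphs and communication delays are not covered. Adapting the weights to those settings is a natural next step.

\end{document}
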